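# Optimal distribution-free approximation rates for nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known $L^q(\mu)$-approximation rates for general function nets deteriorate as $q$ grows. We show that this loss is never necessary for a rate which holds for all $\mu$. For every bounded net, the worst error made by keeping $K$ of its terms is $K^{-1/2}$ times the error of rank $K$ approximation of its kernel, up to constant factors in the error and in $K$. The optimal rate is therefore the same for all $q<\infty$, and it does not change when inputs and parameters are interchanged. Under a polynomial covering condition the same formula gives the optimal exponent for freely chosen terms. Sharp exponents follow for neural nets, radial basis function nets and wavelet nets.

*Keywords:* neural nets; wavelet nets; Kolmogorov widths; duality; partial colouring

## 1 Introduction

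In functional estimation the design distribution $\mu$ is usually unknown, so one needs bounds for the approximation error which hold for every $\mu$. For mixtures of bounded basis functions, random sampling gives the rate $K^{-1/2}$ with $K$ terms (see Barron (1993)). Makovoz (1996) improved this for bases with small covering numbers. From his result Döhler and Rüschendorf (2001) derived $L^q(\mu)$-rates for neural, radial basis and wavelet nets with exponents
$$\frac12+\frac1{q^*(D-1)},$$
where $q^*$ is the least even integer $\ge q$ and $D$ is a covering dimension. These rates hold for every $\mu$, but the gain over $1/2$ vanishes as $q\to\infty$. The theorem behind them has one hypothesis on the basis and one on the dual class, in which inputs and parameters are interchanged. This suggests a question. *Can the best exponent valid for all $\mu$ depend on $q$ at all, and which of the two classes determines it?*

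We show that it does not depend on $q<\infty$, and that either class determines it, by the same formula. When the terms are selected from those of the given net, we find the optimal error up to constants, for every bounded kernel and every $K$. When the terms are chosen freely, we find the optimal exponent under the covering condition of Döhler and Rüschendorf.

Rates independent of $q$ have been obtained for particular bases by geometric discrepancy methods; see Matoušek (1995), Ma, Siegel, and Xu (2022) and Siegel (2023). The general theorem of Siegel and Xu (2024) requires a compact parametrization which is smooth in $L^q$, and its exponent may depend on $q$. For ReLU$^k$ nets in $L^2$ these authors also found the gap $K^{-1/2}$ between nonlinear approximation and linear widths, which turns out here to be general. For $q=2$ our upper bound is a statement on kernel quadrature, where spectral bounds are known (Bach (2017), Neumayer, Schäfer, and Ullrich (2026)), and we claim no novelty for that case.

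The closest general results concern hereditary discrepancy. Matoušek, Nikolov, and Talwar (2020), Larsen (2019) and Jiang and Reis (2022) compare it with spectral quantities and determinants, which are invariant under transposition. Those comparisons concern $\pm1$ colourings and lose logarithmic factors. Ours loses no logarithm, covers arbitrarily fast rates, and has a lower bound valid for arbitrary real coefficients.

For the upper bound we repeatedly reweight the lighter half of the terms, as in Siegel (2023). The weights come from the Gaussian projection of Rothvoss (2017), which we analyse by the divergence formula of Meyer and Woodroofe (2000). Sub-Gaussian thinning is also used by Bansal and Jiang (2025) and Carrell et al. (2025). The combination of convex duality with the Cauchy–Binet formula appears in Jiang and Reis (2022), and the counting argument for freely chosen terms follows Makovoz (1996) and Siegel and Xu (2024).

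## 2 Optimal rates for finite nets

Let $\kappa:U\times\Theta\to[-1,1]$ be jointly measurable. In the applications $\kappa(x,\vartheta)=\Psi(a_\vartheta(x))$. The basis and its dual class are
$$\mathcal F_0=\{\kappa(\cdot,\vartheta);\ \vartheta\in\Theta\},\qquad \mathcal F_0^*=\{\kappa(x,\cdot);\ x\in U\}.$$
A signed measure $\nu$ on $\Theta$ with total variation norm $|\nu|<\infty$ defines the net $f_\nu=\int\kappa(\cdot,\vartheta)\,d\nu(\vartheta)$. Let $\mathcal Z_K(M)$ be the class of finite nets $\sum_{i=1}^K\beta_i\kappa(\cdot,\vartheta_i)$ with $\sum|\beta_i|\le M$. The letters $\mu$ and $P$ denote probability measures on $U$ and $\Theta$.

If $\nu$ has finite support, a *$K$-subnet* of $f_\nu$ is any real linear combination of at most $K$ functions $\kappa(\cdot,\vartheta)$, where the $\vartheta$ are atoms of $\nu$. Put
$$E_K^q(\mathcal F_0)=\sup_\mu\ \sup_{\nu}\ \inf\{\|f_\nu-g\|_{L^q(\mu)};\ g\text{ is a $K$-subnet of }f_\nu\},\tag{1}$$
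where $\nu$ has finite support and $|\nu|\le1$. We compare this with
$$\tau_r=\sup_{\mu,P}\ \inf_{u_j,v_j}\Big\|\kappa-\sum_{j=1}^r u_j\otimes v_j\Big\|_{L^2(\mu\otimes P)},\tag{2}$$
where $\mu$ and $P$ have finite support. The infimum in (2) equals $(\sum_{j>r}s_j(B)^2)^{1/2}$, where $s_1(B)\ge s_2(B)\ge\dots$ are the singular values of
$$B=\big(\sqrt{\mu(x)}\,\kappa(x,\vartheta)\sqrt{P(\vartheta)}\big)_{x,\vartheta}.$$
In particular $\mathcal F_0$ and $\mathcal F_0^*$ have the same numbers $\tau_r$.

These numbers are equivalent to the distribution-free Kolmogorov widths
$$w_r(\mathcal F_0)=\sup_\mu\ \inf_{\dim L\le r}\ \sup_{f\in\mathcal F_0}\operatorname{dist}_{L^2(\mu)}(f,L),$$
again with finitely supported $\mu$. Namely,
$$\tau_r\le w_r(\mathcal F_0),\qquad w_{2r}(\mathcal F_0)\le\sqrt2\,\tau_r,\tag{3}$$
and likewise for $\mathcal F_0^*$. The first inequality is obvious, and the second is Step 1 below.

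**Theorem 2.1** *For all $K\in\mathbb N$ and $1\le q<\infty$,*
$$10^{-6}\,\frac{\tau_{4K}}{\sqrt K}\le E_K^q(\mathcal F_0),\qquad E_{64K}^q(\mathcal F_0)\le28\sqrt q\,\frac{\tau_K}{\sqrt K}.\tag{4}$$
*More precisely:*

1. *Let $\nu$ have finite support and $|\nu|\le1$. There is a random signed measure $\hat\nu$, carried by at most $64K$ atoms of $\nu$, such that $\mathbb E\hat\nu=\nu$, $|\hat\nu|=|\nu|$ and*
$$\mathbb E\exp\big(t(f_{\hat\nu}(x)-f_\nu(x))\big)\le\exp\big(256\,t^2\tau_K^2/K\big)\quad\text{for all }x\in U,\ t\in\mathbb R.\tag{5}$$

2. *If $\tau_{4K}>0$, there are $4K$ points of $U$ and a finitely supported $\nu$ with $|\nu|\le1$ such that every $K$-subnet differs from $f_\nu$ by more than $10^{-5}\tau_{4K}/\sqrt K$ at more than $K$ of these points.*

**Proof:** *Step 1: one subspace for the whole class.* Fix a finitely supported $\mu$ and write $\kappa_\vartheta=\kappa(\cdot,\vartheta)$. Let $\mathcal S$ be the compact convex set of symmetric operators $S$ on $L^2(\mu)$ with $0\preceq S\preceq I$ and $\operatorname{tr}S\le r$. It contains the orthogonal projections of rank at most $r$. Hence, for every finitely supported $P$,
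$$\min_{S\in\mathcal S}\int\langle(I-S)\kappa_\vartheta,\kappa_\vartheta\rangle\,dP(\vartheta)\le\tau_r^2 .$$
By the minimax theorem, for each finite subset of $\Theta$ some $S\in\mathcal S$ satisfies $\langle(I-S)\kappa_\vartheta,\kappa_\vartheta\rangle\le\tau_r^2$ on that subset. By compactness one $S$ works for all $\vartheta$.

Let $L$ be spanned by the eigenvectors of $S$ with eigenvalue $>1/2$, and let $\Pi_L$ be the orthogonal projection onto $L$. Then $\dim L\le2r$ and $I-\Pi_L\preceq2(I-S)$. So every $\kappa_\vartheta$ is within $\sqrt2\,\tau_r$ of $L$. The same argument applies to $\mathcal F_0^*$ in $L^2(P)$.

*Step 2: removing one eighth of the atoms.* Let $\nu$ have $N>64K$ atoms and $|\nu|\le1$. Let $\vartheta_1,\dots,\vartheta_m$, with $m=\lceil N/2\rceil$, be the atoms whose masses $c_i$ are smallest in absolute value. Then $|c_i|\le2/N$.

Apply Step 1 to $\mathcal F_0^*$ and the uniform distribution on these atoms. This gives $L\subset\mathbb R^m$ with $\dim L\le2K$ such that, for every $x\in U$,
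$$(\kappa(x,\vartheta_i))_{i\le m}\in L+\rho(x)\quad\text{with}\quad\|\rho(x)\|_2\le\sqrt{2m}\,\tau_K.\tag{6}$$
The subspace
$$V=\Big\{y\in\mathbb R^m;\ (c_iy_i)_i\perp L,\ \ \sum|c_i|y_i=0,\ \ \sum y_i=0\Big\}$$
has codimension at most $2K+2\le m/8$. Let $\pi$ be the nearest point map onto the polytope $Q=V\cap[-1,1]^m$. It is odd and $1$-Lipschitz. Put $Y=\pi(16\xi)$, where $\xi$ is standard normal in $\mathbb R^m$.

For $y\in Q$ let
$$V_y=\{v\in V;\ v_i=0\text{ whenever }|y_i|=1\}.$$
This is the direction space of the face $F$ which contains $y$ in its relative interior. The set $\pi^{-1}(\operatorname{relint}F)$ is convex, being the sum of $\operatorname{relint}F$ and the normal cone of $F$. On this set $\pi$ is the orthogonal projection onto the affine hull of $F$. Boundaries of convex sets are null, so $\operatorname{div}\pi(z)=\dim V_{\pi(z)}$ almost everywhere. Gaussian integration by parts gives
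$$16\,\mathbb E\dim V_Y=\mathbb E\langle\xi,Y\rangle\le\mathbb E\|\xi\|_1\le m.$$
Thus the event $G=\{\dim V_Y\le m/8\}$ has probability at least $1/2$. It is invariant under $\xi\mapsto-\xi$.

On $G$ the number $u$ of coordinates with $|Y_i|<1$ satisfies $u\le\dim V_Y+\operatorname{codim}V\le m/4$. Since $\sum Y_i=0$, at least $m/2-u\ge N/8$ coordinates equal $-1$.

Draw $Y$ conditionally on $G$ and replace each $c_i$ by $c_i(1+Y_i)$. The resulting measure $\nu'$ has at most $7N/8$ atoms, $|\nu'|=|\nu|$, and $\mathbb E\nu'=\nu$ by symmetry. By (6),
$$X:=f_{\nu'}(x)-f_\nu(x)=\sum c_i\rho_i(x)Y_i.$$
As a function of $\xi\in\mathbb R^m$, the last sum is odd and $\Lambda_N$-Lipschitz, where $\Lambda_N^2=2048\,\tau_K^2/N$. Gaussian concentration gives $\mathbb E\cosh(tX)\le e^{t^2\Lambda_N^2/2}$ before conditioning. Hence
$$\mathbb E(e^{tX}\mid G)=\mathbb E(\cosh(tX)\mid G)\le1+2\big(e^{t^2\Lambda_N^2/2}-1\big)\le e^{t^2\Lambda_N^2}.\tag{7}$$

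*Step 3: iteration.* Repeat Step 2 until at most $64K$ atoms remain, and call the result $\hat\nu$. The sizes $N_j$ at which a step is made exceed $64K$ and satisfy $N_{j+1}\le7N_j/8$. Therefore $\sum_j\Lambda_{N_j}^2\le256\,\tau_K^2/K$ on every path. By (7), the partial products of the factors $\exp(tX_j-t^2\Lambda_{N_j}^2)$ form a supermartingale. This proves part 1.

If $\tau_K=0$ the error vanishes. Otherwise put $v=512\,\tau_K^2/K$ and use
$$|z|^q\le\Big(\frac q{et}\Big)^q(e^{tz}+e^{-tz})\quad\text{with }t=\sqrt{q/v}.$$
Then (5) gives
$$\big(\mathbb E|f_{\hat\nu}(x)-f_\nu(x)|^q\big)^{1/q}\le2\sqrt{qv/e}\le28\sqrt{q/K}\,\tau_K.$$
Integrating the $q$-th power with respect to $\mu$ proves the upper bound in (4).

*Step 4: a submatrix with many large singular values.* Let $n=4K$ and $\tau_n>0$. We claim that some invertible matrix $A=(\kappa(x_i,\vartheta_l))_{i,l\le n}$ satisfies
$$s_{3K}(A)\ge\sigma:=\sqrt K\,\tau_{4K}/6.\tag{8}$$
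Put $t=e\tau_n/3<\tau_n$, and choose $\mu,P$ in (2) with $\sum_{i>n}s_i(B)^2\ge t^2$. Let $\phi_j$ be the $j$-th elementary symmetric function of the numbers $s_i(B)^2$. For $j<n$,
$$(j+1)\phi_{j+1}=\sum_{|J|=j}\Big(\prod_{i\in J}s_i(B)^2\Big)\sum_{i\notin J}s_i(B)^2\ge t^2\phi_j.$$

Draw the $x_i$ from $\mu$ and the $\vartheta_l$ from $P$, all independently. By the Cauchy–Binet formula, $\phi_j$ is the sum of the squared $j\times j$ minors of $B$. So each $j\times j$ minor of $A$ has mean square $D_j=(j!)^2\phi_j$, and $D_{j+1}\ge(j+1)t^2D_j>0$.

Let $W(A)$ be the sum of the squared minors of $A$ of order $3K$. Then $\mathbb EW(A)=\binom nK^2D_{3K}$, and so
$$\mathbb E(\det A)^2\ge c\,\mathbb EW(A),\qquad c=\frac{K!\,t^{2K}}{\binom nK}\ge\Big(\frac{Kt^2}{4e^2}\Big)^K=\sigma^{2K}.$$
Here we used $K!\ge(K/e)^K$ and $\binom nK\le(4e)^K$. Since $D_n>0$, some realization has $\det A\ne0$ and
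$$(\det A)^2\ge c\,W(A)\ge c\prod_{i\le3K}s_i(A)^2.$$
The product of the last $K$ squared singular values is thus at least $\sigma^{2K}$, which proves (8).

*Step 5: a net which cannot be shortened.* Let $H\subset\mathbb R^n$ be an affine subspace of dimension at most $K$. Call $y\in\mathbb R^n$ *near* $H$ if some $h\in H$ satisfies $|y_i-h_i|\le\sigma/700$ for at least $3K$ indices $i$. We claim that, for standard normal $\xi\in\mathbb R^n$,
$$\mathbb P(A\xi\text{ is near }H)\le(8e)^{-K}.\tag{9}$$

Fix the set of $3K$ indices. Let $\Pi$ be the orthogonal projection whose kernel is spanned by $H-H$ and the other $K$ coordinate vectors. Nearness on these indices puts $\Pi A\xi$ in a fixed ball of radius $R=\sqrt{3K}\,\sigma/700$. Since $A-\Pi A$ has rank at most $2K$, we have $s_K(\Pi A)\ge s_{3K}(A)\ge\sigma$. The coordinates of $\Pi A\xi$ along the first $K$ left singular vectors of $\Pi A$ therefore have joint density at most $(2\pi\sigma^2)^{-K/2}$. A $K$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/K)^{K/2}$. Summing over the index sets bounds the probability in (9) by $(4e\sqrt{3e}/700)^K\le(8e)^{-K}$.

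Apply (9) to the at most $(4e)^K$ spans of $K$ columns of $A$. With probability at least $1/2$, $A\xi$ is near none of them. Also $\mathbb P(\|\xi\|_1>8K)<1/2$ by Markov's inequality. Choose $\xi$ avoiding both exceptional events, and give $\vartheta_l$ the mass $\xi_l/(8K)$. Every $K$-subnet then errs by more than
$$\frac{\sigma}{5600K}=\frac{\tau_{4K}}{33600\sqrt K}$$
at more than $K$ of the $x_i$. This is part 2. The uniform distribution on the $x_i$ gives the lower bound in (4). □

Since the two classes have the same numbers $\tau_r$, the bounds in (4) combine as follows.

**Corollary 2.2** *There is an absolute constant $C$ such that for every kernel, every $K$ and $1\le q<\infty$,*
$$E^q_{256K}(\mathcal F_0)\le C\sqrt q\,\min\{E_K^1(\mathcal F_0),\,E_K^1(\mathcal F_0^*)\}.$$

We turn to the problem as Döhler and Rüschendorf pose it. There $\nu$ is arbitrary, the parameters of the approximating net are free, and constants may depend on $f$ and $\mu$. Put
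$$\alpha=\liminf_{r\to\infty}\frac{\log(1/\tau_r)}{\log r}\in[0,\infty].$$

**Theorem 2.3**

1. *For all $\mu$, $\nu$, $K$ and $1\le q<\infty$,*
$$\inf_{g\in\mathcal Z_{64K}(|\nu|)}\|f_\nu-g\|_{L^q(\mu)}\le28\sqrt q\,|\nu|\,\frac{\tau_K}{\sqrt K}.\tag{10}$$

2. *Assume that for each $\mu$ the covering numbers $N(\varepsilon,\mathcal F_0,L^2(\mu))$ grow at most polynomially in $1/\varepsilon$. Then there are $\mu$ and $\nu$ such that, for all $b>\alpha$ and $R>0$,*
$$\limsup_{K\to\infty}K^{1/2+b}\inf_{g\in\mathcal Z_K(K^R)}\|f_\nu-g\|_{L^1(\mu)}=\infty.\tag{11}$$

*Under this assumption the supremum of the exponents valid for all $\mu$ and $\nu$ is therefore $1/2+\alpha$, for every $q\in[1,\infty)$.*

**Proof:** Sample parameters from the normalized variation measure of $\nu$ and attach the corresponding signs. By the law of large numbers and bounded convergence, $f_\nu$ is an $L^q(\mu)$-limit of finite nets with $\sum|\beta_i|\le|\nu|$. So (10) follows from Step 3.

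For part 2 we may assume $\alpha<\infty$, so that all $\tau_r$ are positive. Apply Step 4 with $K=m_j:=2^j$, $j\ge1$, to obtain points $x_{ji}$ and parameters $\vartheta_{ji}$, $i\le4m_j$. Let $\mu_j$ be uniform on the $x_{ji}$, and put $\mu=\sum_j\mu_j/(j(j+1))$. Let $\nu$ be the sum of the masses $\xi_{ji}/(j^2m_j)$ placed at the $\vartheta_{ji}$, where the $\xi_{ji}$ are independent standard normal. Then $\mathbb E|\nu|<\infty$.

Fix a function $h$. Condition on all blocks except the $j$-th, and apply (9) with $H$ a single point. With probability at least $1-(8e)^{-m_j}$,
$$\|f_\nu-h\|_{L^1(\mu)}\ge\eta_j:=10^{-5}j^{-4}m_j^{-1/2}\tau_{4m_j}.$$

Let $K_j=\lfloor m_j/j^2\rfloor$ and $R\in\mathbb N$. Rounding basis functions and coefficients gives an $m_j^{-R}$-cover of $\mathcal Z_{K_j}(m_j^R)$ in $L^1(\mu)$ of cardinality
$$\exp(O(K_j\log m_j))=\exp(O(m_j/j)).$$
By the Borel–Cantelli lemma, almost surely, for every $R\in\mathbb N$ and all large $j$,
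$$\operatorname{dist}_{L^1(\mu)}\big(f_\nu,\mathcal Z_{K_j}(m_j^R)\big)\ge\eta_j-m_j^{-R}.$$
Fix such a $\nu$. If $\alpha<b'<b$, monotonicity of $\tau_r$ gives $\tau_{4m_j}\ge(8m_j)^{-b'}$ for infinitely many $j$. It suffices to prove (11) for integers $R>b+1$, and for these it follows along the corresponding $K_j$. □

**Remark 2.4**

a) Suppose that $N(\varepsilon,\mathcal F_0,L^2(\mu))=O(\varepsilon^{-2(D-1)})$ for each $\mu$. The constant can then be chosen independently of $\mu$, since otherwise a mixture $\sum2^{-j}\mu_j$ of measures with rapidly growing constants would violate the assumption. Hence $\tau_r=O(r^{-1/(2(D-1))})$. In the theorem of Döhler and Rüschendorf one may thus replace $q^*$ by $2$ and omit the Donsker condition. The same rate follows if the covering condition holds for $\mathcal F_0^*$ instead.

b) The supremum over $\mu$ is essential. For indicators of disjoint sets $U_j$ with $\mu(U_j)\asymp j^{-2}$, the worst $K$-term error in $L^q(\mu)$ has order $K^{-1-1/q}$. Some size condition is also needed in Theorem 2.3, part 2: if $\mathcal F_0$ is convex, every finite net can be rewritten with two terms.

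c) The factor $\sqrt q$ in (4) has the right order. Take the coordinate functions on $\{-1,1\}^{128K}$, with $\mu$ and $\nu$ uniform. Then $\tau_K\le1$. By Jensen's inequality, the error of a $64K$-subnet is at least the $L^q$-norm of a sum of $64K$ independent signs, divided by $128K$. For $q\le K$ this has order $\sqrt{q/K}$.

d) Both invariance statements fail for the sup-norm. Let $U$ be the unit ball of $\ell^2$, $\Theta=\mathbb N$ and $\kappa(x,j)=x_j/j$. At most $r$ indices have $\int x_j^2\,d\mu>1/r$. Keeping these and the first $r$ indices shows that $w_{2r}\le r^{-3/2}$. So the rate is $O(K^{-2})$ for all $q<\infty$. For $\nu$ uniform on $\{1,\dots,2K\}$, however, every $K$-term net has sup-norm error at least $K^{-3/2}/4$. For the dual net, (5) for $j\le K^2$ and the trivial bound $2/j$ for $j>K^2$ give sup-norm error $O(K^{-2}\sqrt{\log K})$.

## 3 Examples

Let $U=\mathbb R^d$ and $\vartheta=(\gamma,\delta)\in\mathbb R^d\times\mathbb R$, with no bound on the parameters. We say that a net *has rate* $K^{-\beta}$ if for all $\mu,\nu,K$ and $1\le q<\infty$ there is $f_K\in\mathcal Z_K(|\nu|)$ with
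$$\|f_\nu-f_K\|_{L^q(\mu)}\le C\sqrt q\,|\nu|\,K^{-\beta},$$
where $C$ depends only on the kernel. By (10) this holds whenever $\tau_r=O(r^{1/2-\beta})$.

### 3.1 Neural nets

Let $\kappa(x,\vartheta)=\Psi(a_\vartheta(x))$ with $a_\vartheta(x)=\gamma\cdot x+\delta$. Assume that $\Psi$ has finite $p$-variation for some $p\ge1$, that is, the sums $\sum|\Psi(t_{i+1})-\Psi(t_i)|^p$ over increasing sequences are bounded.

**Theorem 3.1** *The neural net has rate $K^{-1/2-1/(d\max(p,2))}$. For every $p\ge1$ there is such a $\Psi$ for which this exponent is optimal.*

**Proof:** For the upper bound we may assume that $p\ge2$ and that $\Psi$ is not constant. Let $M(t)$ be the supremum of the above sums over sequences in $(-\infty,t]$, and let $M_\infty=\sup M$. Then $M$ is nondecreasing and $|\Psi(t)-\Psi(t')|^p\le|M(t)-M(t')|$.

Let $\lambda$ be uniform on $[0,M_\infty]$ and put $S_x=\{(\vartheta,t);\ t<M(a_\vartheta(x))\}$. Then
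$$\|\kappa(x,\cdot)-\kappa(x',\cdot)\|_{L^2(P)}^p\le\int|M(a_\vartheta(x))-M(a_\vartheta(x'))|\,dP=M_\infty\,(P\otimes\lambda)(S_x\triangle S_{x'}).\tag{12}$$
For fixed $(\vartheta,t)$, the set of $x$ with $(\vartheta,t)\in S_x$ is a half-space, empty, or all of $\mathbb R^d$. So the sets $S_x$ have $O(n^d)$ traces on any $n$ points.

For $d>1$, the packing lemma states that a family with this property has $\varepsilon$-packing numbers $O(\varepsilon^{-d})$ in the symmetric difference metric, uniformly over probability measures (Haussler (1995), Matoušek (1999, Lemma 5.14)). For $d=1$ the same bound holds because $x\mapsto M(a_\vartheta(x))$ has variation at most $2M_\infty$. By (12), $\mathcal F_0^*$ is covered in $L^2(P)$ by $r$ balls of radius $O(r^{-1/(pd)})$. Hence $\tau_r=O(r^{-1/(pd)})$.

The same argument with $x$ and $\vartheta$ interchanged verifies the covering condition of Theorem 2.3.

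For $p\le2$ the exponent is optimal for the Heaviside function, by Siegel and Xu (2024). For $p>2$ let
$$\Psi(t)=c\sum_{j\ge0}2^{-j/p}\cos(2\pi2^jt)\quad\text{for }|t|\le d+1,$$
and $\Psi=0$ elsewhere, with $c>0$ small. The series is Hölder continuous of order $1/p$, so $\Psi$ has finite $p$-variation. For $\omega\in\{1,\dots,2^j\}^d$ and $x\in[0,1)^d$,
$$2\int_0^1\Psi(2^{-j}\omega\cdot x+\delta)\cos(2\pi2^j\delta)\,d\delta=c\,2^{-j/p}\cos(2\pi\omega\cdot x).$$
These $2^{jd}$ nets have $|\nu|\le2$ and are orthogonal on the uniform grid of mesh $2^{-j-2}$. Any subspace of dimension $r=2^{jd-1}$ is therefore at distance at least $c\,2^{-j/p}/2$ from one of them. Hence $w_r\ge c\,2^{-j/p}/4$, and (3) gives $\alpha=1/(pd)$. □

**Remark 3.2** For $p=1$ Döhler and Rüschendorf obtained the exponent $1/2+1/(q^*(d+2))$. In this case the exponent $1/2+1/(2d)$ already follows from the sup-norm bound of Ma, Siegel, and Xu (2022) for Heaviside nets. Theorem 3.1 shows that it persists exactly up to $p=2$.

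### 3.2 Radial basis function nets

Let $\kappa(x,\vartheta)=\varrho(\|\delta(x-\gamma)\|)$, where $\varrho:[0,\infty)\to[-1,1]$ has finite $p$-variation. For monotone $\varrho$ the exponent of Döhler and Rüschendorf is $1/2+1/(q^*(d+3))$.

**Theorem 3.3** *The radial basis function net has rate $K^{-1/2-1/(d\max(p,2))}$. For $\varrho=1_{[0,1]}$ the exponent $1/2+1/(2d)$ is optimal.*

**Proof:** Repeat the proof of the upper bound in Theorem 3.1 with $a_\vartheta(x)=\|\delta(x-\gamma)\|$. Half-spaces are replaced by complements of balls, and $n$ balls also produce $O(n^d)$ membership patterns. The covering condition follows in the same way, since $a_\vartheta(x)^2$ is a polynomial of degree $4$ in $\vartheta$.

On a finite set, every half-space has the same trace as some ball. So for $\varrho=1_{[0,1]}$ the numbers $\tau_r$ dominate those of the Heaviside net, and $\alpha=1/(2d)$. □

### 3.3 Wavelet nets

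Let $\kappa(x,\vartheta)=\Psi(\delta(x-\gamma))$, where $\Psi$ has compact support and belongs to $C^s$, $s>0$. By this we mean that its derivatives of order $l=\lceil s\rceil-1$ are Hölder continuous of order $s-l$. Thus $s=1$ is the Lipschitz case.

**Theorem 3.4** *The wavelet net has rate $K^{-\min(1,\,1/2+s/d)}$. If $s\ge d/2$, this exponent is optimal for every $\Psi\ne0$. If $s<d/2$, it is optimal for some $\Psi\in C^s$.*

**Proof:** For the upper bound we may assume that $s\le d/2$ and that $\Psi$ is supported in the unit ball. For $\delta\ne0$ put $\rho=1/|\delta|$, and let $\lambda_\vartheta$ be the uniform distribution on the ball $B(\gamma,3\rho)$. We claim that for every closed ball $Q$ there is a polynomial $h_{Q,\vartheta}$ of degree at most $l$ with
$$\sup_Q|\kappa(\cdot,\vartheta)-h_{Q,\vartheta}|\le C\lambda_\vartheta(Q)^{s/d}.\tag{13}$$
Let $t$ be the radius of $Q$. There are three cases.

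- If $Q$ misses $B(\gamma,\rho)$, take $h_{Q,\vartheta}=0$.
- If $Q$ meets $B(\gamma,\rho)$ and $t\le\rho$, then $\lambda_\vartheta(Q)=(t/(3\rho))^d$. The Taylor polynomial at the centre of $Q$ has error $O((t/\rho)^s)$.
- If $Q$ meets $B(\gamma,\rho)$ and $t>\rho$, then $Q\cap B(\gamma,3\rho)$ contains a ball of radius $\rho$. So $\lambda_\vartheta(Q)\ge3^{-d}$, and $h_{Q,\vartheta}=0$ suffices.

For $\delta=0$ the basis function is constant, and (13) holds with $\lambda_\vartheta$ uniform on the unit ball.

Fix finitely supported $\mu$ and $P$. The probability measure $\bar\lambda=\int\lambda_\vartheta\,dP$ has a density. So, given $n\in\mathbb N$, every $x$ in the support of $\mu$ is the centre of a ball $Q$ with $\bar\lambda(Q)=1/(2n)$. By the Besicovitch covering theorem, some of these balls cover the support with multiplicity bounded in terms of $d$. Their number is therefore $O(n)$.

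Assign each $x$ to one such ball $Q(x)$ containing it. The kernel $(x,\vartheta)\mapsto h_{Q(x),\vartheta}(x)$ has rank $O(n)$. Since $2s/d\le1$, (13) and Jensen's inequality give
$$\int|\kappa(x,\vartheta)-h_{Q(x),\vartheta}(x)|^2\,dP(\vartheta)\le C^2\bar\lambda(Q(x))^{2s/d}=C^2(2n)^{-2s/d}.$$
Hence $\tau_r=O(r^{-s/d})$.

For optimality we use Theorem 2.3. Its covering condition is verified for Lipschitz $\Psi$ in the proof of Theorem 3.6 of Döhler and Rüschendorf (2001). That proof covers the truncated coordinates of $\delta(x-\gamma)$ and composes with $\Psi$, so it also gives a polynomial bound for Hölder continuous $\Psi$.

Let $\Psi(y)\ne0$. Take $2r$ distinct points $x_i$, a large $\delta$, and $\gamma_i=x_i-y/\delta$. The kernel matrix is then $\Psi(y)$ times the identity. Thus $\tau_r\ge|\Psi(y)|/(2\sqrt r)$ and $\alpha\le1/2$.

Now let $s<d/2$. The Rudin–Shapiro signs give polynomials
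$$T_j(t)=\sum_{2^j\le k<2^{j+1}}\pm\cos(2\pi kt)\quad\text{with}\quad\|T_j\|_\infty\le2^{(j+1)/2}.$$
Put
$$\Phi(x)=\sum_{j\ge1}j^{-2}\,2^{-j(s+d/2)}\prod_{i=1}^dT_j(x_i).$$
By Bernstein's inequality the $j$-th term has $C^s$-norm $O(j^{-2})$. Let $\Psi\in C^s$ have compact support and equal a small positive multiple of $\Phi$ on $[-1,1]^d$.

Take $\delta=1$, and let $x$ and $\gamma$ be uniform on $[0,1]^d$. The kernel is continuous, so its rank $r$ error for these measures is a limit of errors for finite grids, and is at most $\tau_r$. It acts as a convolution on the torus, and has at least $2^{jd}$ singular values of order $j^{-2}2^{-j(s+d/2)}$. For $r=2^{jd-1}$ this gives $\tau_r\ge c\,j^{-2}2^{-js}$. Hence $\alpha=s/d$. □

**Remark 3.5** For Lipschitz wavelets the exponent $1/2+1/(3dq^*)$ of Döhler and Rüschendorf thus improves to the sharp value $1/2+1/\max(d,2)$, for all $q<\infty$. The theorem of Siegel and Xu (2024) gives $1/2+1/(d+1)$, and only for compact parameter sets. For smooth wavelets, $K^{-1}$ is the rate familiar from $K$-term approximation in Besov spaces (see DeVore (1998)).
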